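\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of the New-Type Hoeffding's Inequalities and Application in Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoeffding's lemma bounds the moment generating function of a bounded random variable, and Hertz sharpened it for asymmetric intervals. Fan then showed, by an expansion in higher order moments, that the exponent can be divided by any positive integer $k$ at the cost of a constant factor. We give a short, self-contained proof of Fan's theorem that needs no such expansion. We write $e^{sX}$ as a product of $k$ equal factors and replace all but one of them by their maximum. The same step gives a smaller constant, valid for every real $k\geq1$, whose exponential growth rate in $k$ is optimal.
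\end{abstract}

\begin{IEEEkeywords}
Hoeffding's lemma, moment generating function, tail bounds, Chernoff's bound.
\end{IEEEkeywords}

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} is a standard tool in information theory, coding and statistical learning \cite{rs,blm}. It rests on an estimate for the moment generating function of a single bounded random variable, so a refinement of that estimate passes directly to tail bounds. Some refinements use the position of the mean in the interval \cite{ks,bk,hertz}, and others use higher order moments \cite{light}. This paper concerns the family of inequalities found by Fan \cite{fan}. We begin with the two results that it extends.

\subsection{Hoeffding's Inequality and Its Improvement}

Throughout, $a<0<b$ and
\begin{equation}
\Phi=\Phi(a,b)=\begin{cases}(|a|+b)/2, & b>|a|,\\ \sqrt{|a|b}, & b\leq|a|.\end{cases}
\end{equation}
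For a zero mean random variable $X\in[a,b]$ and $s>0$, Hoeffding's lemma gives $E[e^{sX}]\leq\exp\{s^2(b-a)^2/8\}$. Hertz \cite{hertz} improved this to
\begin{equation}\label{eq:hertz}
E[e^{sX}]\leq\exp\{s^2\Phi^2/2\}.
\end{equation}
For two-point distributions, the improvement appears earlier in Berend and Kontorovich \cite[Lemma 5]{bk}.

\subsection{Main Theorem}

Our purpose is to give a simpler proof of the following result.

\begin{thm}[Fan \cite{fan}]\label{thm:main}
Let $X\in[a,b]$ be a random variable with $E(X)=0$, and put $r=\max\{|a|,b\}/|a|$. For every $s>0$ and every integer $k\geq1$,
\begin{equation}\label{eq:main}
E[e^{sX}]\leq\Upsilon_k(a,b)\exp\Big\{\frac{s^2\Phi^2}{2k}\Big\},
\end{equation}
where $\Upsilon_k(a,b)=(1+r)^k-kr$.
\end{thm}

\textbf{Remark 1.} The only earlier proof we know is the one in \cite{fan}. It bounds $e^{sx/k}$ by its chord, expands the $k$th power of the chord by the binomial theorem, removes the linear term, estimates the remaining coefficients and moments, and sums again. It then applies Hertz's Taylor estimate for an auxiliary function. We keep Fan's scale $s/k$, but replace the chord and the whole expansion by the inequality $X\leq b$. The case $k=1$, which is \eqref{eq:hertz}, is also proved directly, so no cited result is assumed.

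The argument also lowers the constant.

\begin{cor}\label{cor:sharp}
Put $c=b^2/(2\Phi^2)$. For $X$ as in Theorem \ref{thm:main}, every $s>0$ and every real $k\geq1$,
\begin{equation}\label{eq:sharp}
E[e^{sX}]\leq e^{(k-1)c}\exp\Big\{\frac{s^2\Phi^2}{2k}\Big\}.
\end{equation}
Here $e^c\leq1+b/|a|$ and $c<2$. Any constant that can replace $e^{(k-1)c}$ for all such $X$ and $s$ is at least $e^{kc}/(1+b/|a|)$. In particular, the growth rate $c$ is optimal.
\end{cor}

Section II contains the proofs. Section III derives the resulting tail bounds, Section IV treats the choice of $k$, and Section V concludes.

\section{The Proof of the Main Results}

\subsection{A Useful Lemma}

We first prove \eqref{eq:hertz}. The argument is the familiar one that treats $(\ln E[e^{tX}])''$ as a variance \cite[Lemma 2.2]{blm}, combined with the variance estimate of Bhatia and Davis \cite{bd}. Both are written out in full.

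\begin{lem}\label{lem:base}
If $X\in[a,b]$ and $E(X)=0$, then $E[e^{tX}]\leq e^{t^2\Phi^2/2}$ for all $t\geq0$.
\end{lem}

\begin{IEEEproof}
Let $M(t)=E[e^{tX}]$ and $m=(\ln M)'=M'/M$. As $X$ is bounded, we may differentiate under the expectation. From $Xe^{tX}\geq X$ we get $m\geq0$. From $(b-X)(X-a)e^{tX}\geq0$ we get $M''\leq(a+b)M'-abM$. Hence
\begin{equation}
m'=\frac{M''}{M}-m^2\leq|a|b+(a+b)m-m^2\leq\Phi^2.
\end{equation}
Indeed, $(a+b)m-m^2$ is at most $0$ when $b\leq|a|$, and is always at most $(b-|a|)^2/4$. Since $m(0)=\ln M(0)=0$, integrating twice gives $\ln M(t)\leq t^2\Phi^2/2$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
Put $t=s/k$ and $G=e^{t^2\Phi^2/2}$, so that $G^k$ is the exponential in \eqref{eq:main}. By $X\leq b$ and Lemma \ref{lem:base},
\begin{equation}\label{eq:split}
E[e^{sX}]\leq(e^{tb})^{k-1}E[e^{tX}]\leq(e^{tb})^{k-1}G.
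\end{equation}
Let $Y$ be the zero mean random variable with values in $\{a,b\}$. It equals $b$ with probability $|a|/(|a|+b)\geq1/(1+r)$, so Lemma \ref{lem:base} applied to $Y$ gives
\begin{equation}\label{eq:end}
e^{tb}\leq(1+r)E[e^{tY}]\leq(1+r)G.
\end{equation}
Thus $E[e^{sX}]\leq(1+r)^{k-1}G^k$. Finally,
\begin{equation}\label{eq:compare}
\Upsilon_k(a,b)-(1+r)^{k-1}=r\big[(1+r)^{k-1}-k\big]\geq0,
\end{equation}
because $r\geq1$ and $2^{k-1}\geq k$.
\end{IEEEproof}

\textbf{Remark 2.} The proof of Theorem \ref{thm:main} is now complete, and nothing below is needed for it. It shows that the whole family \eqref{eq:main} follows from its first member, applied once to $X$ and once to $Y$. The variable $Y$ is the extremal one in Hoeffding's convexity argument \cite{hoeffding}, although we do not use its extremality.

\subsection{Proof of Corollary \ref{cor:sharp}}

\begin{IEEEproof}
Inequality \eqref{eq:split} holds for real $k\geq1$. Expanding $(t\Phi-b/\Phi)^2\geq0$ gives $e^{tb}\leq e^cG$, and inserting this in \eqref{eq:split} proves \eqref{eq:sharp}.

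Suppose that a constant $A$ can replace $e^{(k-1)c}$. Taking $X=Y$ and $s=kb/\Phi^2$, we obtain
\begin{equation}
\frac{e^{2kc}}{1+b/|a|}\leq E[e^{sY}]\leq Ae^{kc},
\end{equation}
which is the stated lower bound on $A$. The case $k=1$, $A=1$ gives $e^c\leq1+b/|a|$. Lastly, $\Phi>b/2$ gives $c<2$.
\end{IEEEproof}

\textbf{Remark 3.} For integer $k\geq1$, Corollary \ref{cor:sharp} and \eqref{eq:compare} give
\begin{equation}\label{eq:order}
e^{(k-1)c}\leq(1+b/|a|)^{k-1}\leq\Upsilon_k(a,b).
\end{equation}
For $[a,b]=[-1,5]$ and $k=3$, these constants are about $16.1$, $36$ and $201$. At $k=2$ the middle one is the factor $1+b/|a|$ of \cite[Corollary 1]{fan}. At $k=4$ and $|a|=b$ it is the factor $8$ of \cite[Corollary 3]{fan}, so the hypothesis $E(X^3)=0$ made there can be dropped. The bounds in \cite{fan} whose constants involve the actual values of $E(X^2)$ and $E(X^4)$ are separate statements and are not treated here.

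\section{Applications in Tail Bounds}

Let $X_i\in[a_i,b_i]$, $i=1,\dots,n$, be independent with zero mean, where $a_i<0<b_i$. Write $S_n=\sum_iX_i$, $\Phi_i=\Phi(a_i,b_i)$ and $c_i=b_i^2/(2\Phi_i^2)$. Choose real numbers $k_i\geq1$ and put $V=\sum_i\Phi_i^2/k_i$. For $x,s>0$, Markov's inequality, independence and Corollary \ref{cor:sharp} give
\begin{equation}\label{eq:chernoff}
P(S_n\geq x)\leq\exp\Big\{\sum_{i=1}^n(k_i-1)c_i+\frac{s^2V}{2}-sx\Big\}.
\end{equation}
With $s=x/V$ this becomes
\begin{equation}\label{eq:tail}
P(S_n\geq x)\leq\exp\Big\{\sum_{i=1}^n(k_i-1)c_i-\frac{x^2}{2V}\Big\}.
\end{equation}
This is the Chernoff argument of \cite[Section III]{fan} with the constants of Corollary \ref{cor:sharp}. Applying it to $-X_i\in[-b_i,-a_i]$ bounds the lower tail, and the sum of the two estimates bounds $P(|S_n|\geq x)$.

\section{Selection of the Parameter $k$}

For fixed $s$, the exponent in \eqref{eq:chernoff} depends on $k_i$ through the convex function $k_ic_i+s^2\Phi_i^2/(2k_i)$. Its minimum over $k_i\geq1$ is attained at
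\begin{equation}
k_i=\max\{1,\ s\Phi_i^2/b_i\}.
\end{equation}
Whether a choice $k_i>1$ improves \eqref{eq:tail} depends on the intervals, as two examples show.

\emph{Example 1.} Let all the intervals equal $[a,b]$, and let $0<x\leq nb$; for larger $x$ the tail probability is zero. With $K=\sum_ik_i\geq n$, the Cauchy--Schwarz inequality gives $V\geq n^2\Phi^2/K$. The exponent in \eqref{eq:tail} is therefore at least
\begin{equation}
\frac{(K-n)b^2-K(x/n)^2}{2\Phi^2}\geq-\frac{x^2}{2n\Phi^2}.
\end{equation}
The right side is the exponent for $k_1=\dots=k_n=1$, so that choice is optimal. By \eqref{eq:order}, it is also optimal when the constants $\Upsilon_{k_i}(a,b)$ are used.

\emph{Example 2.} Let $X_1\in[-1,1]$, $X_2\in[-5,5]$ and $x=6$. The choice $k_1=k_2=1$ in \eqref{eq:tail} gives $e^{-9/13}$, while $k_1=1$, $k_2=5$ gives the smaller bound $e^{-1}$.

\section{Conclusion}

Fan's inequalities follow from the case $k=1$ and the bound $X\leq b$, and the case $k=1$ follows from one differential inequality. No expansion in higher order moments is needed. The same reasoning allows real $k$ and replaces $\Upsilon_k(a,b)$ by $\exp\{(k-1)b^2/(2\Phi^2)\}$, which has the best possible exponential growth rate in $k$.

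\end{document}
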